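\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{corol}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The exact detection boundary for sparse localized signals\\ in statistical inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large several localized anomalies must be in order to be detected from indirect noisy data, when their positions are arbitrary and their images may cancel. For every dictionary whose image satisfies an upper frame bound and a lower bound on sparse vectors, we find the minimax detection boundary with its exact constant. It is given by the packing numbers of bounded clusters of low energy. No incoherence, decay or stationarity is assumed, and for Riesz sequences the boundary is attained in polynomial time. We also find the exact boundary for pixel dictionaries under translation invariant operators of any finite degree of ill-posedness, where the condition number diverges. For positive anomalies this boundary is discontinuous in the sparsity exponent. The results apply to integration, deconvolution and the Radon transform.
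\end{abstract}

\textit{Keywords:} Minimax signal detection, statistical inverse problems, sparsity, higher criticism, frames.

\textit{AMS classification numbers:} 62G10, 62C20, 65J22, 42C15.

\section{Introduction}

A tomographic scan may differ from its reference in many small places, none of which is visible on its own. Whether such a change can be noticed is a testing problem in the model
\begin{equation}\label{eq:model}
Y_\sigma=Af+\sigma\xi,\qquad f=\sum_{k\in I_\sigma}\theta_ku_k .
\end{equation}
Here $A$ is a known linear operator, $\xi$ is Gaussian white noise, and the $N=|I_\sigma|$ functions $u_k$ are the possible anomalies, for instance wavelets or pixels. The hypothesis is $\theta=0$. Under the alternative, about $s$ coefficients are non-zero and have size about $\mu$.

If the images $Au_k$ are orthonormal, the critical size is known from Ingster \cite{ing} and Donoho and Jin \cite{dj}. In an inverse problem they are rarely orthogonal, and anomalies can mask each other in the data. This rarely happens at random positions, but a minimax test has to detect every configuration.

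\subsection{Aim of the paper}

Pohlmann, Werner and Munk \cite{pwm} found the exact boundary for a single anomaly when few of the images are positively correlated, and the separation rate for arbitrary linear combinations when the images form a Riesz sequence. They left open the boundary for sparse alternatives and the efficient testing of wavelets on several scales. We address both questions.

Call $\|A\sum_kx_ku_k\|^2$ the energy of a configuration $x$. Let $M(E)$ be the largest number of disjoint configurations that have amplitudes at least one and energy at most $E$. Our main result (Theorems \ref{thm:up} and \ref{thm:low}) is that, under frame bounds alone,
\begin{equation}\label{eq:main}
(\mu_\sigma^*)^2=2\sigma^2\Big(\sup_E\frac{\Psi(\log M(E),\log s)}{E}+o(\log N)\Big),
\end{equation}
where $\Psi$ is the Ingster--Donoho--Jin function \eqref{eq:psi}. Only configurations of bounded size affect the leading term. This is not obvious, because individually negligible correlations can add up and cancel a fixed fraction of the energy of a sparse signal. We show that signals which exploit this have such atypical supports that they are easy to detect.

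For pixels the condition number of the Gram matrix grows like a power of $N$, and distant anomalies interact. We prove that the formula nevertheless persists for anomalies of arbitrary sign (Theorem \ref{thm:bump}). For positive anomalies it holds up to a critical sparsity and fails beyond it (Theorem \ref{thm:pos}).

\subsection{Connection to existing literature}

For diagonal Gram matrices, which correspond to the SVD of $A$, sparse separation rates were obtained in \cite{llm,cms}, and for equicorrelated noise in \cite{kg}. Scan tests in inverse problems are developed in \cite{prok}. The detection radius of an arbitrary set of directions was studied in \cite{apv} and determined up to an absolute factor, as a variational quantity, in \cite[Corollary 3]{blocks}. This does not identify the constant in \eqref{eq:main}.

The closest result on exact constants is due to Hall and Jin \cite{hj}. They place the signals, or prescribed clusters of signals, at random, and their general bounds assume polynomial off-diagonal decay. For isolated signals these bounds involve only the diagonal of the Gram matrix, and they match in the Toeplitz case. The orthogonal boundary was extended to designs satisfying coherence conditions in \cite{acp} and to Gaussian designs in \cite{itv}. To our knowledge, the exact minimax boundary in the presence of cancellation was not known even for Toeplitz matrices.

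We borrow several ideas. Examining small connected sets in the graph of strong correlations is the graphlet screening of \cite{jzz,kjf}, which was introduced against cancellation in variable selection. Our counting test is a form of higher criticism \cite{dj}, and comparison by adding noise is used in \cite{hj}. The constant $\kappa$ below is an analogue of the minimum distance of a channel with intersymbol interference \cite{forney}. The new steps are the detection of collective cancellation (Lemma \ref{lem:tame}) and the prior in the proof of Theorem \ref{thm:bump}.

\subsection{Outline}

Section \ref{sec:prelim} defines the testing problems. Section \ref{sec:frames} treats frames and Section \ref{sec:bumps} treats pixels, each with examples. A discussion follows in Section \ref{sec:disc}, and Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Detailed model assumptions}

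All spaces are real, and any normalization is absorbed in the $u_k$. We put
\[
G_{kl}=\langle Au_k,Au_l\rangle,\qquad \En(x)=x^TGx .
\]
By sufficiency, \eqref{eq:model} is equivalent to observing $G^{1/2}\theta+\sigma Z$ with $Z$ standard normal in $\R^N$. The results therefore also cover linear regression with Gram matrix $G$, and sparse means in noise with covariance $\sigma^2G^{-1}$. The dictionary, $s$ and $\mu$ may depend on $\sigma$, and $N\to\infty$ as $\sigma\to0$.

\subsection{Notation}

We write $L=\log N$ and $|x|_0=|\supp x|$. Restrictions to an index set $C$ are denoted by $x_C$ and $G_{CC}$. The norm $\|\cdot\|$ is the Hilbert space or operator norm, $\preceq$ is the order of quadratic forms, and $\lesssim$ hides a factor independent of $\sigma$. For $\ell,\zeta\ge0$ let
\begin{equation}\label{eq:psi}
\Psi(\ell,\zeta)=\begin{cases}0,&\ell\le2\zeta,\\ \ell/2-\zeta,&2\zeta\le\ell\le4\zeta,\\ (\sqrt\ell-\sqrt\zeta)^2,&\ell\ge4\zeta.\end{cases}
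\end{equation}
This function is continuous, homogeneous of degree one, non-decreasing in $\ell$ and non-increasing in $\zeta$. It satisfies $\ell/2-\zeta\le\Psi(\ell,\zeta)\le\ell$. The boundary of \cite{ing,dj} is $\rho^*(\beta)=\Psi(1,1-\beta)$.

\subsection{Testing and distinguishability}

Let $1\le s\le N$. We test $\theta=0$ against one of two alternatives. Each has its own notion of a \emph{pattern}.
\begin{itemize}
\item[(A)] \emph{Separation in amplitude.} Fix non-empty sets $D_k\subseteq\{t\in\R:|t|\ge1\}$, which may depend on $\sigma$. A pattern is a vector $x\ne0$ with $x_k\in D_k\cup\{0\}$ for all $k$. The alternative consists of all $\theta=\mu x$, where $x$ is a pattern with $|x|_0\ge s$.
\item[(B)] \emph{Separation in norm.} Here we assume $s\to\infty$. The alternative consists of all $\theta$ with $|\theta|_0\le s$ and $\|\theta\|^2\ge s\mu^2$. A pattern is a vector $x\ne0$ with $\|x\|^2\ge|x|_0$.
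\end{itemize}
In both cases a pattern satisfies $\|x\|^2\ge|x|_0\ge1$. The sets $D_k$ allow for sign constraints and for thresholds that depend on the scale. Problem (B) is the sparse version of the linear span problem in \cite[Section 3.2]{pwm}.

Let $\gamma_\sigma(\mu)$ be the infimum, over all tests, of the type I error plus the maximal type II error. Tests may be randomized; rounding a randomized test at most doubles its errors. We call $\mu^*_\sigma$ the \emph{detection boundary} if, for every $\varepsilon\in(0,1)$, we have $\gamma_\sigma(\mu)\to0$ for $\mu\ge(1+\varepsilon)\mu^*_\sigma$ and $\gamma_\sigma(\mu)\to1$ for $\mu\le(1-\varepsilon)\mu_\sigma^*$.

\section{Results}

\subsection{Alternatives given by sparse combinations of frame elements}\label{sec:frames}

\begin{assum}\label{ass:frame}
There are constants $0<a\le b$ and numbers $\bar s\in\mathbb N\cup\{\infty\}$ with $\bar s/s\to\infty$ such that
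\[
\En(x)\le b\|x\|^2\quad\text{for all }x,\qquad \En(x)\ge a\|x\|^2\quad\text{whenever }|x|_0\le\bar s .
\]
Signals and patterns are restricted to have at most $\bar s$ non-zero entries.
\end{assum}

For $\bar s=\infty$ this says that $(Au_k)$ is a Riesz sequence, and the restriction is void. Finite $\bar s$ allows redundant frames. Let $M(E)$ be the maximal number of patterns with pairwise disjoint supports and energy at most $E$, and set
\[
\Lambda=\sup_{E:\,M(E)\ge1}\frac{\Psi(\log M(E),\log s)}{E}.
\]

\subsubsection{An upper bound for the detection boundary}

\begin{theorem}\label{thm:up}
Consider (A) or (B) under Assumption \ref{ass:frame}, and fix $\varepsilon>0$. If $\mu^2\ge2\sigma^2(\Lambda+\varepsilon L)$, then $\gamma_\sigma(\mu)\to0$. This is achieved by a test that depends on neither $s$ nor $\mu$.

If $\bar s=\infty$, the test needs $N^{O(1)}$ operations, given the numbers
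\[
e(C)=\inf\{\En(x):x\text{ is a pattern with support }C\}
\]
for $N^{1+o(1)}$ sets $C$ of bounded size.
\end{theorem}

In (B) we have $e(C)=|C|\,\lambda_{\min}(G_{CC})$. In (A), if each $D_k$ consists of one or two half-lines, $e(C)$ is found from a bounded number of convex quadratic programs.

\subsubsection{A lower bound}

\begin{theorem}\label{thm:low}
Consider (A) or (B) under Assumption \ref{ass:frame}, and fix $\varepsilon>0$. If $\mu^2\le2\sigma^2(\Lambda-\varepsilon L)$, then $\gamma_\sigma(\mu)\to1$.
\end{theorem}

\subsubsection{The detection boundary}

Together the two theorems give the following.

\begin{corol}\label{cor:main}
If Assumption \ref{ass:frame} holds and $\liminf\Lambda/L>0$, then $\mu^*_\sigma=\sigma\sqrt{2\Lambda}$.
\end{corol}

\subsubsection{Examples}

\paragraph{Wavelets on all scales.}
Suppose that $\|Af\|^2$ is a constant multiple of $\int_{\R^d}|\omega|^{-2\nu}|\hat f(\omega)|^2d\omega$. This covers integration ($d=\nu=1$), fractional integration and the Radon transform ($2\nu=d-1$). Take compactly supported orthonormal wavelets $\psi^i$ and put $u_{j,l,i}=2^{j(\nu+d/2)}\psi^i(2^j\cdot-l)$. Assume that the images $Au_{j,l,i}$ form a Riesz sequence. For sufficiently regular wavelets this is part of the wavelet-vaguelette decomposition \cite{wvd}. Let $I_\sigma$ index all wavelets with $0\le j\le J_\sigma$ and support in $[0,1]^d$, where $J_\sigma\to\infty$.

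\begin{corol}\label{cor:wvd}
Let $s=N^{\zeta+o(1)}$ with $0\le\zeta<1/2$. Consider (A) with $D_k=\{|t|\ge1\}$, or (B). Then
\begin{equation}\label{eq:kappa}
\mu^*_\sigma=\sigma\sqrt{\frac{2\Psi(1,\zeta)\log N}{\kappa}},
\end{equation}
where $\kappa$ is the infimum of the energies of all finitely supported patterns in the full wavelet system.
\end{corol}

In (B) this means $\kappa=\inf_C|C|\,\lambda_{\min}(G_{CC})$. In both problems only patterns with at most $b/a$ non-zero entries need to be considered.

\paragraph{Exponential blur.}
Let $G_{kl}=\varrho^{|k-l|}$ with $1/2<\varrho<1$. A single anomaly has energy $1$, but the pattern $(1,-1)$ has energy $2(1-\varrho)<1$ and $\lfloor N/2\rfloor$ disjoint translates. The squared boundary therefore exceeds the value suggested by the diagonal of $G$ by a factor of at least $1/(2-2\varrho)$.

\subsection{Alternatives given by sparse combinations of pixels}\label{sec:bumps}

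Now let $I_\sigma=\{1,\dots,n\}^d$, so that $N=n^d$, and write $\hat x(\omega)=\sum_kx_ke^{-ik\cdot\omega}$.

\begin{assum}\label{ass:bump}
We have $\En(x)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}g_n|\hat x|^2$ with even functions $g_n$ that converge almost everywhere to a function $g$. For some $\nu>0$,
\[
(|\omega|+1/n)^{-2\nu}\lesssim g_n(\omega)\lesssim|\omega|^{-2\nu}.
\]
\end{assum}

We consider problem (A) with $D_k=D$ for all $k$, and put
\[
\kappa=\inf\Big\{(2\pi)^{-d}\int g|\hat x|^2:\ x\text{ is a finitely supported pattern on }\Z^d\Big\}.
\]

\subsubsection{Asymptotic results}

\begin{theorem}\label{thm:bump}
Let Assumption \ref{ass:bump} hold, let $D=\{|t|\ge1\}$, and let $s=N^{\zeta+o(1)}$ with $0\le\zeta<1/2$. Then $0<\kappa<\infty$, and the detection boundary is \eqref{eq:kappa}.
\end{theorem}

Thus, after normalization of the atoms, ill-posedness of any degree changes the boundary only through the constant $\kappa$. For positive anomalies this is no longer so.

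\begin{theorem}\label{thm:pos}
Let Assumption \ref{ass:bump} hold with $2\nu<d$, let $D=[1,\infty)$, and let $s=N^{\zeta+o(1)}$. Put $\zeta_*=1/2-\nu/d$.
\begin{itemize}
\item[(1)] If $0\le\zeta<\zeta_*$, the detection boundary is \eqref{eq:kappa}.
\item[(2)] If $\zeta_*<\zeta<1$, then $\gamma_\sigma(\mu)\to0$ if $\mu s/(\sigma N^{\zeta_*})\to\infty$, and $\gamma_\sigma(\mu)\to1$ if $\mu s/(\sigma N^{\zeta_*})\to0$.
\end{itemize}
\end{theorem}

Since $\Psi(1,\zeta_*)>0$, the boundary jumps at $\zeta_*$. Part (2) also shows that the upper frame bound cannot be dropped from Theorem \ref{thm:low}.

\subsubsection{Examples}

Suppose that $\|Af\|^2=(2\pi)^{-d}\int w|\hat f|^2$. Let $u$ be the indicator of the unit cube and $u_k=n^{\nu+d/2}u(n\cdot-k)$. Then
\[
g_n(\omega)=\sum_{l\in\Z^d}n^{2\nu}w\big(n(\omega+2\pi l)\big)\,|\hat u(\omega+2\pi l)|^2 .
\]
We have $\sum_l|\hat u(\omega+2\pi l)|^2=1$, and $|\hat u|\ge(2/\pi)^d$ on $[-\pi,\pi]^d$. Hence Assumption \ref{ass:bump} holds if $w$ is a multiple of $(1+|\omega|^2)^{-\nu}$, or of $|\omega|^{-2\nu}$ with $2\nu<d$.

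\paragraph{Convolution.}
For the kernel $e^{-t}1_{t>0}$ we have $w=(1+\omega^2)^{-1}$ and $d=\nu=1$. The limiting energy of $x$ is the squared $L^2$ norm of the primitive of $\sum_kx_k1_{[k,k+1)}$. It is finite only if $\sum_kx_k=0$. In that case the first and the last non-zero step each contribute at least $1/3$, and $(1,-1)$ attains the value $2/3$. So $\kappa=2/3$, and the critical height of the pixels is
\[
\sigma n^{3/2}\sqrt{3\Psi(1,\zeta)\log n}.
\]

\paragraph{Radon transform.}
In the plane $\nu=1/2$ and $\zeta_*=1/4$. All entries of $G$ are non-negative, so for positive inclusions $\kappa$ is the energy of one pixel. They obey the orthogonal boundary for $\zeta<1/4$ and are detectable at polynomially smaller contrast for $\zeta>1/4$. Inclusions of both signs obey \eqref{eq:kappa} for all $\zeta<1/2$.

\section{Discussion}\label{sec:disc}

Under frame bounds, the sparse detection boundary depends on the operator only through the number of disjoint clusters at each energy. Without an upper frame bound, long-range interactions enter. In the setting of Section \ref{sec:bumps}, anomalies of both signs can neutralize them and positive ones cannot.

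The results are first-order asymptotics. The constants in our test are far from optimized, and we make no claim about its behaviour for moderate $N$. For $s\ge\sqrt N$ we have $\Lambda=0$, and Theorem \ref{thm:up} says only that the critical size is $o(\sigma\sqrt L)$. For redundant frames our test is not efficient, and we do not know whether an efficient one exists.

\section{Proofs}\label{sec:proofs}

We rescale so that $\sigma=1$, and we take $N$ large. It suffices to prove each limit along a subsequence of an arbitrary sequence of problems and signals. We may therefore assume that bounded ratios such as $\log s/L$ converge. A $p$-random set contains each index independently with probability $p$.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:comp}
If $0\preceq G'\preceq G$, then data with Gram matrix $G'$ can be generated from data with Gram matrix $G$ without knowing $\theta$.
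\end{lemma}

\begin{proof}
There is a contraction $B$ with $BG^{1/2}=G'^{1/2}$. Apply $B$ to the data and add independent $\mathcal N(0,I-BB^T)$ noise.
\end{proof}

The \emph{graph} of a symmetric matrix $H$ joins $k\ne l$ if $|H_{kl}|\ge L^{-2}$. The \emph{weak part} $W$ of $H$ is obtained by setting the diagonal and the entries on edges to zero. The next lemma is a variant of known bounds on random submatrices \cite{bt,tropp08}.

\begin{lemma}\label{lem:rand}
Let $H$ be symmetric of order at most $N$, with $\|H\|\le L^{O(1)}$. Then its graph has maximal degree $\Delta\le L^{O(1)}$, and the following hold.
\begin{itemize}
\item[(1)] If $T$ is $p$-random with $p\le e^{-\sqrt L}$, then $\Prob(\|W_{TT}\|>L^{-1/2})\to0$.
\item[(2)] Given at most $N$ index sets $Q_i$ of size at least $N^{c}$, with $c>0$ fixed, there is a set $V$ such that
\[
H_{VV}\preceq\big(\max_kH_{kk}+L^{-1/2}\big)I\qquad\text{and}\qquad|V\cap Q_i|\ge e^{-2\sqrt L}|Q_i|\ \text{ for all }i.
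\]
\end{itemize}
\end{lemma}

\begin{proof}
Rows of $H$ have norm at most $\|H\|$. Hence $\Delta\le L^4\|H\|^2$ and $\|W\|\le(\Delta+2)\|H\|$.

(1) The matrix Chernoff inequality \cite[Theorem 5.1.1]{tropp15} states that independent matrices $0\preceq X_k\preceq RI$ of order at most $N$ satisfy $\E\|\sum X_k\|\le2\|\sum\E X_k\|+RL$. Let $\Pi$ be the coordinate projection onto $T$, and let $\Pi'$ be an independent copy. Since $W$ has zero diagonal, splitting the indices at random into two classes gives $\E\|\Pi W\Pi\|\le4\E\|\Pi W\Pi'\|$. We apply the Chernoff inequality first to the outer products of the columns of $\Pi W\Pi'$, given $\Pi$, and then to the diagonal matrices $1_{k\in T}\,\mathrm{diag}(W_{kl}^2)_l$. This gives
\[
\E\|\Pi W\Pi'\|^2\le2p\|W\|^2+L\,\E\max_l\sum_{k\in T}W_{kl}^2\le2p(1+L)\|W\|^2+L^{-2}\lesssim L^{-2}.
\]
Markov's inequality proves (1).

(2) Take $p=e^{-\sqrt L}$, and let $V$ consist of the elements of $T$ without a neighbour in $T$. The off-diagonal part of $H_{VV}$ is $W_{VV}$, which is controlled by (1). Each $Q_i$ contains at least $|Q_i|/(\Delta+1)^2$ vertices with disjoint closed neighbourhoods. These belong to $V$ independently, each with probability at least $p(1-p)^\Delta\ge p/2$. By Chernoff's bound, the claim for $Q_i$ fails with probability at most $\exp(-N^{c-o(1)})$. A union bound completes the proof.
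\end{proof}

The following is a Gaussian form of the variance drop lemma, cf.\ \cite{mb}.

\begin{lemma}\label{lem:var}
Let $P_C$ be finitely many orthogonal projections with $\sum_CP_C\preceq BI$, and let $Z$ be standard normal. If each $F_C$ is a square integrable function of $P_CZ$, then $\Var\sum_CF_C\le B\sum_C\Var F_C$.
\end{lemma}

\begin{proof}
The conditional expectation $\E_C$ given $P_CZ$ acts on the $j$th Wiener chaos, $j\ge1$, as $P_C^{\otimes j}\preceq P_C\otimes I^{\otimes(j-1)}$. Hence $\sum_C\E_C\preceq B$ on centred functions. For centred $F_C$ and $F=\sum F_C$ we get, in $L^2$,
\[
\|F\|^2=\sum_C\langle F_C,\E_CF\rangle\le\Big(\sum_C\|F_C\|^2\Big)^{1/2}B^{1/2}\|F\|.\qedhere
\]
\end{proof}

The lower bounds use the truncated second moment method of \cite{ing} in the following form.

\begin{lemma}\label{lem:second}
Let $0<\rho<\Psi(\ell,\zeta)$. There is $\chi\in(0,\ell-2\zeta)$ with the following property. Let $\vartheta$ be a random vector with $|\vartheta|_0\le N^{\zeta+o(1)}$ and $\|\vartheta\|_\infty^2\le2\rho L$. Let $\vartheta'$ be an independent copy, $J=|\supp\vartheta\cap\supp\vartheta'|$, and $K\succeq0$. Suppose that
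\begin{equation}\label{eq:cond}
\E N^{\chi J}\to1\qquad\text{and}\qquad\E\exp(q\,\vartheta^TK\vartheta')\le1+o(1)\ \text{ for every fixed }q>0.
\end{equation}
Then, for the Gram matrix $I+K$, the total variation distance between the null distribution and the mixture over $\vartheta$ tends to zero.
\end{lemma}

\begin{proof}
We claim that $2\rho-(\sqrt\rho-\sqrt\zeta)_+^2<\ell-2\zeta$. For $\ell\le4\zeta$ this is clear. For $\ell\ge4\zeta$ the left side is strictly increasing in $\rho$ and equals $\ell-2\zeta$ at $\rho=\Psi(\ell,\zeta)$. So we can choose $\zeta'>\zeta$ and $\chi$ with
\[
0<\chi_0:=2\rho-(\sqrt\rho-\sqrt{\zeta'})_+^2<\chi<\ell-2\zeta .
\]
Represent the data as $X=\vartheta+Z$ together with $K^{1/2}\vartheta+Z'$, where $Z'$ is independent of $Z$. Put $t=\sqrt{2\zeta'L}$. Let $\mathcal R$ be the mixture of the likelihood ratios, each restricted to the event that $\mathrm{sign}(\vartheta_k)X_k\le|\vartheta_k|+t$ for all $k\in\supp\vartheta$. A union bound gives $\E_0\mathcal R\ge1-N^{\zeta-\zeta'+o(1)}\to1$.

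Given $\vartheta$ and $\vartheta'$, the expectation in $\E_0\mathcal R^2$ factorizes. A coordinate of $X$ contributes at most $1$, unless $\vartheta_k$ and $\vartheta_k'$ are non-zero and of equal sign. In that case let $v\le v'$ be their absolute values. The contribution is
\[
e^{vv'}\,\Prob(Z_k\le t-v')\le\exp\big(v'^2-(v'-t)_+^2/2\big)\le N^{\chi_0}.
\]
Hence $\E_0\mathcal R^2\le\E[N^{\chi_0J}\exp(\vartheta^TK\vartheta')]\le1+o(1)$, by H\"older's inequality with exponent $\chi/\chi_0$. So $\mathcal R\to1$ in $L^1$. The full likelihood ratio dominates $\mathcal R$ and has mean one, so it also tends to $1$ in $L^1$.
\end{proof}

\subsection{Proofs for Section \ref{sec:frames}}

\subsubsection{Proof of the upper bound}

Define positive constants $\eta,\delta,\tau,m$ by
\[
\eta=\frac{a\varepsilon}{10(1+a\varepsilon)},\qquad\delta^2\Big(1+\frac{4b^2}{a^2\eta^2}\Big)=2\varepsilon\eta,\qquad\tau=\frac{a\delta^2}{2048},\qquad m=\lceil1/\tau\rceil .
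\]
We use the graph and the weak part $W$ of $G$. Let $P_C$ be the projection onto the span of $\{Au_k:k\in C\}$.

Call an index set $U$ \emph{bad} if its induced graph has a component with more than $m$ vertices, or if $\|W_{UU}\|>L^{-1/2}$. Supersets of bad sets are bad. Each index lies in at most $L^{O(1)}$ connected sets of size at most $m+1$, and $\tau(m+1)>1$. Together with Lemma \ref{lem:rand}(1), this shows that
\begin{equation}\label{eq:bad}
\text{a $p$-random set with $p\le N^{-\tau}$ is bad with probability }o(1).
\end{equation}
A vector $\theta$ with support $S$ of size $j\ge1$ is \emph{tame} if $\|\theta\|^2\le16jL/a$ and there is a set $S'\subseteq S$ which is not bad and satisfies $\|\theta_{S\setminus S'}\|^2\le\delta^2jL$.

\begin{lemma}\label{lem:tame}
There is a test whose level tends to zero and whose power tends to one, uniformly over all $\theta$ with $1\le|\theta|_0\le\bar s$ that are not tame. If $\bar s=\infty$, it needs $N^{O(1)}$ operations.
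\end{lemma}

\begin{proof}
\emph{Riesz sequences.} By Lemma \ref{lem:comp} we can generate $\tilde\theta=\theta+a^{-1/2}Z$. We reject if $\|\tilde\theta\|_\infty>2\sqrt{L/a}$, or if the set
\[
T=\{k:|\tilde\theta_k|\ge\delta\sqrt L/4\}
\]
is bad. Under the hypothesis $T$ is $p$-random with $p\le N^{-\tau}$. By \eqref{eq:bad} and a union bound, the level tends to zero.

If $\|\theta\|^2>16jL/a$, then $\|\theta\|_\infty>4\sqrt{L/a}$, and we reject with probability tending to one. Suppose that $\|\theta\|^2\le16jL/a$. The entries of modulus below $\delta\sqrt L/2$ have squared norm at most $\delta^2jL/4$. Each other index of $S$ is missing from $T$ with probability at most $N^{-\tau}$. By Markov's inequality, $\|\theta_{S\setminus T}\|^2\le\delta^2jL$ with probability $1-O(N^{-\tau})$. Since $\theta$ is not tame, $S\cap T$ is then bad, and so is $T$.

\emph{General frames.} First, we reject if $\|P_SY\|^2>4|S|L$ for some $S$ with $1\le|S|\le\bar s$. Since $\Prob(\chi_j^2>4jL)\le(4eL)^{j/2}N^{-2j}$, the level tends to zero. This detects all $\theta$ with $\|\theta\|^2>16jL/a$, because then $\|Af\|^2>16jL$.

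For the other signals we use the theorem of Park and Pham \cite{pp}. It states that, if a $p$-random subset of $N$ points belongs to an increasing family with probability at most $1/2$, then there is a family $\mathcal U$ with $\sum_{U\in\mathcal U}(cp/L)^{|U|}\le1/2$ such that every member of the increasing family contains a member of $\mathcal U$. Here $c>0$ is an absolute constant. By \eqref{eq:bad}, every bad set thus contains a member of a family $\mathcal U$ with $\sum_{U\in\mathcal U}N^{-2\tau|U|}\le1/2$. The same sum over all disjoint unions of members of $\mathcal U$ is at most $e^{1/2}$. So at most $2N^{2\tau j}$ such unions have size at most $j$.

Remove members of $\mathcal U$ from $S$ until the remainder is not bad, and let $U$ be the union of the removed sets. As $\theta$ is not tame, $\|\theta_U\|>\delta\sqrt{jL}$. A fixed $1/2$-net of the unit sphere of $\R^U$, of size at most $5^j$, therefore contains a vector $v$ with $\theta^Tv\ge\delta\sqrt{jL}/2$.

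We now approximate $\theta^Tv$ by $\theta^TGy$, with $y$ taken from a short list. Put $\delta_1=\delta\sqrt a/32$ and $y^0=0$, and define
\[
r^i=v-Gy^i,\qquad B_i=\{k:|r^i_k|\ge\delta_1/\sqrt j\},\qquad y^{i+1}=y^i+b^{-1}r^i_{B_i\cap S}.
\]
Step $i$ decreases $F(y)=\En(y)/2-v^Ty$ by at least $\|r^i_{B_i\cap S}\|^2/(2b)$, and $F\ge-1/(2a)$ on $\R^S$. So some $i\le b/(a\delta_1^2)$ satisfies $\|r^i_{B_i\cap S}\|\le\delta_1$, and hence $\|r^i_S\|\le2\delta_1$. For this $i$,
\begin{equation}\label{eq:list}
\theta^TGy^i\ge\theta^Tv-2\delta_1\|\theta\|\ge\delta\sqrt{jL}/4 .
\end{equation}
At every step $F(y^i)\le0$. This gives $\|y^i\|\le2/a$, $\En(y^i)\le4/a$ and $\|r^i\|\le1+2b/a$, so that $|B_i|\lesssim j$. The iterates are determined by $j$, $v$ and the subsets $B_i\cap S$ of $B_i$. As $S$, $U$ and $v$ vary with $j$ fixed, the iterates with $i\le b/(a\delta_1^2)$ therefore form a list of at most $N^{2\tau j}e^{O(j)}$ vectors.

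We reject if $\sum_ky_k\langle Y,Au_k\rangle\ge\delta\sqrt{jL}/8$ for some $j\le\bar s$ and some $y$ in the $j$th list. This statistic has mean $\theta^TGy$ and variance at most $4/a$. Under the hypothesis each such event has probability at most $N^{-4\tau j}$, so the level tends to zero. By \eqref{eq:list} the power tends to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
By Lemma \ref{lem:tame} it remains to detect the tame signals in the alternative.

\emph{The test.} Let $\mathcal C_\infty$ be the family of non-empty connected sets with at most $m$ vertices, and let $\mathcal C_E=\{C\in\mathcal C_\infty:e(C)<E\}$. Note that $m\le\bar s$ for large $N$. Each index lies in at most $L^{O(1)}$ members of $\mathcal C_\infty$. A maximal disjoint subfamily of $\mathcal C_E$ has at most $M(E)$ members and meets every member of $\mathcal C_E$. Hence
\begin{equation}\label{eq:pack}
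|\mathcal C_E|\le L^{O(1)}M(E),\qquad|\mathcal C_\infty|\le L^{O(1)}N .
\end{equation}
Put $X_{E,t}=\#\{C\in\mathcal C_E:\|P_CY\|>t\}$ and $\bar X_{E,t}=\E_0X_{E,t}$. We reject if
\[
X_{E,t}>\bar X_{E,t}+e^{\sqrt L}\,\bar X_{E,t}^{1/2}
\]
for some integer $1\le t\le L$ and some $E\in\{i/L:i\in\mathbb N,\ i\le L^2\}\cup\{\infty\}$. This takes polynomially many operations.

Since $\|P_Cy\|^2\le a^{-1}\sum_{k\in C}\langle y,Au_k\rangle^2$, the upper frame bound gives $\sum_{C\in\mathcal C_\infty}P_C\preceq L^{O(1)}I$. By Lemma \ref{lem:var},
\begin{equation}\label{eq:var}
\Var_\theta X_{E,t}\le L^{O(1)}\,\E_\theta X_{E,t}\qquad\text{for every }\theta .
\end{equation}
Chebyshev's inequality bounds the level by $L^{O(1)}e^{-2\sqrt L}\to0$. We will also use that, for fixed $q>0$ and $t_q=\lceil\sqrt{2qL}\rceil$,
\[
\Prob_0(\|P_CY\|>t_q)=N^{-q+o(1)}\qquad\text{uniformly in }C\in\mathcal C_\infty .
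\]
In particular $\bar X_{\infty,t_2}\le N^{-1+o(1)}$, so a single exceedance of $t_2$ causes rejection. We may therefore assume that
\begin{equation}\label{eq:small}
\|P_CAf\|\le3\sqrt L\qquad\text{for all }C\in\mathcal C_\infty .
\end{equation}

\emph{Many components are visible.} Let $S$, $j$ and $S'$ be as in the definition of tameness. For each component $C$ of $S'$ write $(G\theta)_C=G_{CC}\theta_C+z_C$. Between different components $G$ agrees with $W$, and removing the diagonal blocks of $W_{S'S'}$ at most doubles its norm. Thus
\[
\Big(\sum_C\|z_C\|^2\Big)^{1/2}\le2L^{-1/2}\|\theta\|+b\|\theta_{S\setminus S'}\|\le2b\delta\sqrt{jL}.
\]
Call $C$ \emph{accurate} if $\|z_C\|\le a\eta\|\theta_C\|$. In that case
\begin{equation}\label{eq:acc}
\|P_CAf\|=\|G_{CC}^{-1/2}(G\theta)_C\|\ge(1-\eta)\,\En(\theta_C)^{1/2}.
\end{equation}
By the choice of $\delta$, the part of $\theta$ outside the accurate components has squared norm at most $2\varepsilon\eta jL\le\eta j\mu^2$.

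We claim that $\gtrsim s$ accurate components satisfy $\En(\theta_C)\ge(1-2\eta)\mu^2e(C)$.
\begin{itemize}
\item In (A), every component satisfies this, since $\theta_C/\mu$ is a pattern. The accurate components cover at least $(1-\eta)j\ge s/2$ indices, and each has at most $m$.
\item In (B), it holds whenever $\|\theta_C\|^2\ge(1-2\eta)\mu^2|C|$. Since $j\le s$, the accurate components with this property carry squared norm at least $s\mu^2-\eta s\mu^2-(1-2\eta)s\mu^2=\eta s\mu^2$. By \eqref{eq:small} and \eqref{eq:acc}, each carries $O(L)$.
\end{itemize}
This proves the claim. These components satisfy $\|P_CAf\|^2\ge(1-4\eta)\mu^2e(C)$, and so $a\le e(C)\lesssim1$. Hence there is a finite grid value $E>a$ such that $s'\ge\max(1,s/L^{O(1)})$ of them satisfy $E-1/L\le e(C)<E$. Call these \emph{marked}. By the definitions of $\Lambda$ and $\eta$, and since $\Psi(\log M(E),\log s)\le L$, each marked set satisfies
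\[
\tfrac12\|P_CAf\|^2\ge(1-5\eta)E(\Lambda+\varepsilon L)\ge\Psi(\log M(E),\log s)+a\varepsilon L/2 .
\]
Let $\log|\mathcal C_E|/L\to\ell$ and $\log s'/L\to\zeta$. By \eqref{eq:pack} and the properties of $\Psi$, marked sets satisfy
\[
\|P_CAf\|^2\ge2\rho L,\qquad\text{where }\rho=\Psi(\ell,\zeta)+a\varepsilon/4 .
\]

\emph{Power.} We have $\bar X_{E,t_q}=N^{\ell-q+o(1)}$. If $\rho>\ell$, take $q\in(\ell,\rho)$. Then one exceedance of $t_q$ causes rejection, and a marked set provides it with probability tending to one.

If $\rho\le\ell$, take $q=\min(4\rho,\ell)\ge\rho$. Then
\begin{equation}\label{eq:hc}
\zeta-(\sqrt q-\sqrt\rho)^2>(\ell-q)/2\ge0 .
\end{equation}
Indeed, for $q=4\rho$ this says $\rho>\ell/2-\zeta$. For $q=\ell$ it says $\sqrt\rho>\sqrt\ell-\sqrt\zeta$, which follows from $\rho>\Psi(\ell,\zeta)$ if $\ell\ge4\zeta$, and from $4\rho\ge\ell$ otherwise.

A non-central $\chi^2$ variable is stochastically larger than a central one. So no set contributes negatively to $\Gamma=\E_\theta X_{E,t_q}-\bar X_{E,t_q}$. Each marked set contributes at least
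\[
\Prob\big(\mathcal N(0,1)>t_q-\sqrt{2\rho L}\big)-N^{-q+o(1)}=N^{-(\sqrt q-\sqrt\rho)^2+o(1)}.
\]
By \eqref{eq:hc}, $\Gamma\ge N^{c}\max(1,\bar X_{E,t_q}^{1/2})$ for some $c>0$. By \eqref{eq:var} and Chebyshev's inequality, the type II error is at most $L^{O(1)}(\bar X_{E,t_q}+\Gamma)/\Gamma^2\to0$.
\end{proof}

\subsubsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Choose $E$ that attains $\Lambda$ up to $\varepsilon L/2$. Then
\[
0\le\mu^2E/2\le\Psi(\log M(E),\log s)-\varepsilon EL/2 .
\]
In particular $a\le E\le2/\varepsilon$. Let $\log M(E)/L\to\ell$ and $\log s/L\to\zeta$. Then $\Psi(\ell,\zeta)\ge a\varepsilon/2$, so $\ell>2\zeta$. Put $\rho=\Psi(\ell,\zeta)-a\varepsilon/4$.

Take $M(E)$ patterns $x^i$ with disjoint supports and energy at most $E$. They satisfy $|x^i|_0\le\|x^i\|^2\le E/a$. Keep those with the most frequent support size $j$. The matrix $H=((x^i)^TGx^{i'})_{i,i'}$ has diagonal at most $E$ and, by disjointness, norm at most $bE/a$. Lemma \ref{lem:rand}(2) gives a set $V$ of size $N^{\ell+o(1)}$ with $H_{VV}\preceq E'I$, where $E'=E+L^{-1/2}$.

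In (A) put $s_1=s$ and $\mu_1=\mu$. In (B) put $s_1=\lfloor s/j\rfloor$ and $\mu_1^2=\mu^2s/(js_1)=\mu^2(1+o(1))$. Form $s_1$ disjoint groups of $\lfloor|V|/s_1\rfloor$ elements of $V$. Draw one element uniformly and independently from each group, and let $z$ be the indicator of the chosen elements. Then $\theta=\mu_1\sum_iz_ix^i$ lies in the alternative, and $|\theta|_0\lesssim s$ is below $\bar s$.

By Lemma \ref{lem:comp}, the data can be generated from $\vartheta+Z$, where $\vartheta=\mu_1\sqrt{E'}z$. We have $\|\vartheta\|_\infty^2\le2\rho L$. The overlap $J$ is binomial, and for $\chi<\ell-2\zeta$,
\[
\E N^{\chi J}\le\exp\big(N^{\chi+2\zeta-\ell+o(1)}\big)\to1 .
\]
Lemma \ref{lem:second} with $K=0$ gives $\gamma_\sigma(\mu)\to1$.
\end{proof}

\subsubsection{Remaining proofs}

\begin{proof}[Proof of Corollary \ref{cor:wvd}]
The energy is invariant under translations and under $f\mapsto2^{\nu+d/2}f(2\,\cdot)$. Given $E>\kappa$, take a finite pattern of energy at most $E$ and dilate it so that its finest scale is $J_\sigma$. Translations along the grid of its coarsest scale give $\gtrsim N$ disjoint copies in $I_\sigma$. So $\log M(E)=L+O(1)$ for $E>\kappa$, while $M(E)=0$ for $E<\kappa$. Hence $\Lambda/L\to\Psi(1,\zeta)/\kappa$, and Corollary \ref{cor:main} applies.
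\end{proof}

\subsection{Proofs for Section \ref{sec:bumps}}

By Assumption \ref{ass:bump}, $g_n\ge a$ for some constant $a>0$, so $\kappa\ge a$. In Theorem \ref{thm:pos} a single pixel has finite limiting energy. In Theorem \ref{thm:bump} so does the pattern with $\hat x=(1-e^{-i\omega_1})^{\lceil\nu\rceil}$. Thus $\kappa<\infty$.

\subsubsection{Proof of the upper bounds}

\emph{Theorems \ref{thm:bump} and \ref{thm:pos}(1).} Fix $0<\kappa'<\kappa$. We claim that for some $b\ge a$ and all large $n$, every pattern has energy at least $\kappa'$ with respect to the symbol $\min(g_n,b)$.

Otherwise there are $b_i,n_i\to\infty$ and patterns $x^i$ with $(2\pi)^{-d}\int\min(g_{n_i},b_i)|\hat x^i|^2<\kappa'$. Translate them so that $x^i_0\ne0$. They are bounded in $\ell^2(\Z^d)$, so a subsequence converges weakly to some $x$. Since $D$ is closed and contained in $\{|t|\ge1\}$, the limit $x$ is a finitely supported pattern. For fixed $b$, the functions $\min(g_{n_i},b)^{1/2}\hat x^i$ converge weakly in $L^2$ to $\min(g,b)^{1/2}\hat x$. Hence $(2\pi)^{-d}\int\min(g,b)|\hat x|^2\le\kappa'$. Letting $b\to\infty$ contradicts the definition of $\kappa$.

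By Lemma \ref{lem:comp} we may replace $g_n$ by $\min(g_n,b)$. Then Assumption \ref{ass:frame} holds with $\bar s=\infty$, and $\Lambda\le\Psi(L,\log s)/\kappa'$. As $\kappa'$ is arbitrary, Theorem \ref{thm:up} gives the upper bound.

\emph{Theorem \ref{thm:pos}(2).} Take a real Schwartz function $\phi$ with compactly supported Fourier transform and $\phi\ge1$ on $[0,1]^d$. The sequence $(\phi(k/n))_{k\in\Z^d}$ has squared norm $O(N)$. By Poisson summation, its Fourier series on $[-\pi,\pi]^d$ is supported in a ball of radius $O(1/n)$, where $g_n\gtrsim n^{2\nu}$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\Big(\sum_k\phi(k/n)\theta_k\Big)^2\lesssim n^{d-2\nu}\En(\theta)=N^{2\zeta_*}\En(\theta)\qquad\text{for all }\theta .
\]
Lemma \ref{lem:comp} gives a normal statistic with variance one whose mean is a fixed positive multiple of $N^{-\zeta_*}\sum_k\phi(k/n)\theta_k$. Under the alternative this mean is $\gtrsim\mu sN^{-\zeta_*}\to\infty$.\qed

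\subsubsection{Proof of the lower bounds}

For Theorems \ref{thm:bump} and \ref{thm:pos}(1), let $\mu^2\le2(1-\varepsilon)\Psi(1,\zeta)L/\kappa$ and $\rho=(1-\varepsilon/2)\Psi(1,\zeta)$. Choose a constant $\delta>0$ so small that
\begin{equation}\label{eq:amp}
\mu^2(\kappa+2\delta)(1+\delta)^2\le2\rho L .
\end{equation}
Let $\chi\in(0,1-2\zeta)$ be given by Lemma \ref{lem:second} with $\ell=1$.

\paragraph{Splitting off the long-range interaction.}
Fix a finite pattern $x$ of limiting energy at most $\kappa+\delta$. Let $r\ge0$ be the order of vanishing of $\hat x$ at the origin. Then $|\hat x|\gtrsim|\omega|^r$ in a cone near the origin, and $g\gtrsim|\omega|^{-2\nu}$. Finite energy therefore forces $\alpha:=d+2r-2\nu>0$. Consequently
\[
h_n:=g_n|\hat x|^2\lesssim|\omega|^{\alpha-d},
\]
and dominated convergence gives $(2\pi)^{-d}\int h_n\le\kappa+\delta+o(1)$.

We use signals $\theta=\mu\sum_kz_k\,x(\cdot-k)$, whose energy is $\mu^2(2\pi)^{-d}\int h_n|\hat z|^2$. Put $\lambda=L^{2/\alpha}$ and
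\[
K(y)=(\lambda^2+|y|^2)^{-\alpha/2}.
\]
We also write $K$ for the matrix $(K(k-l))_{k,l}$. We have $K(y)\le L^{-2}$, and the derivatives of order $i$ are $O(|y|^{-\alpha-i})$, uniformly in $\lambda$.

The function $(1+|y|^2)^{-\alpha/2}$ is a multiple of $\int_0^\infty t^{\alpha/2-1}e^{-t-t|y|^2}dt$. Its spectral density is therefore a multiple of
\[
\int_0^\infty t^{(\alpha-d)/2-1}e^{-t-|\omega|^2/(4t)}\,dt .
\]
Restricting to $|\omega|^2\le t\le2|\omega|^2$ shows that this is $\gtrsim|\omega|^{\alpha-d}$ on $[-\pi,\pi]^d$. By scaling, the spectral density of $K$ is $\gtrsim h_n$ on $|\omega|\le1/\lambda$.

The matrix $H$ on $I_\sigma$ with symbol $h_n1_{|\omega|>1/\lambda}$ has norm at most $L^{O(1)}$ and diagonal at most $\kappa+\delta+o(1)$. We apply Lemma \ref{lem:rand}(2) to $H$ and to the cells specified below. For $z$ supported in the resulting set $V$,
\[
\En(\theta)\le\vartheta^T(I+c_1K)\vartheta,\qquad\text{where }\vartheta=\mu\sqrt{\kappa+2\delta}\;z
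\]
and $c_1$ is a constant. By Lemmas \ref{lem:comp} and \ref{lem:second} and by \eqref{eq:amp}, it remains to construct a random $z$ on $V$ such that $\theta$ lies in the alternative, $\|z\|_\infty\le1+\delta$, $|z|_0\lesssim s$, and \eqref{eq:cond} holds.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:bump}]
We arrange the translates of $x$ in groups with vanishing moments, so that distant groups hardly interact. Each group is spread over a large box, so that its members cannot be located jointly.

\emph{Neutral groups.} Let $\mathcal P$ be a regular grid in $(0,1)^d$ with $2^{d+1}$ points per axis. Give each point the Thue--Morse sign of its position along the first axis. Since $\prod_{i=0}^d(1-t^{2^i})$ has a zero of order $d+1$ at $t=1$, these signs annihilate all polynomials of degree at most $d$ (Prouhet's construction). No non-zero polynomial of this degree vanishes on $\mathcal P$, so the matrix of monomials evaluated on $\mathcal P$ has full row rank. The projection of the sign vector onto its kernel thus depends continuously on the points near $\mathcal P$.

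It follows that there are small disjoint closed cubes in $(0,1)^d$, centred at the points $p\in\mathcal P$, with the following property. For any points $y_p$ in these cubes, there are weights $1\le|w_p|\le1+\delta$ such that $\sum_pw_pF(y_p)=0$ for every polynomial $F$ of degree at most $d$.

\emph{The prior.} Fix $\chi<\chi'<1-2\zeta$. Divide $I_\sigma$ into $N^{1-\chi'+o(1)}$ boxes of side $R=\lceil N^{\chi'/d}\rceil$, indexed by $j\in\Z^d$, and discard any remainder. The \emph{cells} are the lattice points in the rescaled copies of the small cubes in each box. Each cell contains $N^{\chi'+o(1)}$ points of $V$.

Form $s$ disjoint classes of $m_0$ boxes, with $m_0$ as large as possible. Then
\[
s/m_0=N^{2\zeta+\chi'-1+o(1)}\to0 .
\]
Independently for each class $i$, draw a box $j_i$ uniformly. In each cell of that box, draw a point of $V$ uniformly and independently, and let $z$ take the weights $w_p$ at these points. For large $N$ the corresponding translates of $x$ are disjoint and lie in $I_\sigma$. Hence $\theta/\mu$ is a pattern with at least $s$ non-zero entries.

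\emph{The first condition in \eqref{eq:cond}.} Two independent copies choose the same box in a given class with probability $1/m_0$. If they do, the class contributes a factor with expectation at most $(1+N^{\chi-\chi'+o(1)})^{|\mathcal P|}\le2$ to $N^{\chi J}$. Therefore $\E N^{\chi J}\le(1+1/m_0)^s\to1$.

\emph{The second condition.} The groups in boxes $j$ and $j'$ contribute
\[
O\big(L^{-2}(1+|j-j'|)^{-d-1}\big)
\]
to $z^TKz'$. For equal or adjacent boxes this follows from $K(y)\le L^{-2}$. Otherwise we expand $K$ to order $d$ in the first box. The polynomial part is annihilated, and the remainder is $O(R^{d+1}(R|j-j'|)^{-\alpha-d-1})$, where $R^{-\alpha}\le L^{-2}$.

Condition on $z'$ and put $\Phi(j)=\sum_i(1+|j-j_i'|)^{-d-1}$. The $j'_i$ are distinct, so $\Phi\lesssim1$ and $\sum_j\Phi(j)\lesssim s$. Since $\mu^2\lesssim L$, we have $|\vartheta^TK\vartheta'|\lesssim L^{-1}\sum_i\Phi(j_i)$. By independence of the $j_i$, for fixed $q$ and large $N$,
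\[
\E\big[\exp(q\vartheta^TK\vartheta')\mid z'\big]\le\prod_i\big(1+\E[\Phi(j_i)\mid z']\big)\le\exp\big(O(s/m_0)\big)\to1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:pos}]
Here $r=0$, so $\alpha=d-2\nu$ and $n^\alpha=N^{2\zeta_*}$. Take $s$ boxes from a grid of side $R=\lfloor n/\lceil s^{1/d}\rceil\rfloor$ in $I_\sigma$. Let the cells $Q_1,\dots,Q_s$ be the concentric cubes of half the side. Draw $k_i$ uniformly and independently from $V\cap Q_i$, and let $z$ be the indicator of these points. Then $\theta$ lies in the alternative.

Given $z'$, put $\Phi(k)=\sum_iK(k-k_i')$. The cells are separated by distances of order $R$, and $\alpha<d$. Hence
\[
\Phi\lesssim K(0)+sn^{-\alpha}\ \text{ on the cells},\qquad\sum_{k\in I_\sigma}\Phi(k)\lesssim sNn^{-\alpha}.
\]
We use $e^y\le1+2y$ on $[0,1]$. Whenever $t\ge0$ and $t\,(K(0)+sn^{-\alpha})\to0$, this gives
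\begin{equation}\label{eq:pos}
\log\E\exp(t\,z^TKz')\lesssim\frac{t\,sNn^{-\alpha}}{\min_i|V\cap Q_i|}.
\end{equation}

(1) We have $|V\cap Q_i|=N^{1-\zeta+o(1)}$. So $\E N^{\chi J}\le\exp(N^{\chi+2\zeta-1+o(1)})\to1$. Inequality \eqref{eq:pos} applies with $t=O(L)$, and its right side is at most $N^{2\zeta-2\zeta_*+o(1)}\to0$. This proves \eqref{eq:cond}.

(2) Use the same prior with $x$ a single pixel, $V=I_\sigma$ and $\lambda=1$. The bound on the spectral density gives $G\preceq c_2K$ for a constant $c_2$. By Lemma \ref{lem:comp} it suffices to treat the Gram matrix $c_2K$, for which the likelihood ratio has second moment $\E\exp(c_2\mu^2z^TKz')$. By assumption $\mu^2s^2n^{-\alpha}\to0$, and $s^2\ge n^\alpha$. So \eqref{eq:pos} applies with $t=c_2\mu^2$, and its right side is $O(\mu^2s^2n^{-\alpha})\to0$. The second moment tends to one, and hence $\gamma_\sigma(\mu)\to1$.
\end{proof}

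\end{document}
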